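# Subset Selection for Gaussian Free Fields: Hardness on Trees and the Optimal Dependence on the Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of choosing $b$ variables of a Gaussian free field to observe so that the total conditional variance of the others is smallest. Mahalanabis and Štefankovič gave a fully polynomial time approximation scheme for it on graphs of bounded tree-width. We show how far such a scheme can be improved. First, the exact problem is NP-hard already on unweighted trees of height 7. Second, under the Strong Exponential Time Hypothesis, for every $\delta>0$ and all large $\kappa$, no algorithm finds a $(1+\varepsilon)$-approximation on unweighted graphs of path-width (or tree-width) $\kappa$ in time $\mathrm{poly}(n)(1/\varepsilon)^{(1/2-\delta)\kappa^2}$. Finally, we give an algorithm for path-width $\kappa$ in which the exponent of $1/\varepsilon$ is $\kappa(\kappa+3)/2$. So for path-width the constant $1/2$ is optimal.

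## 1 Introduction

Suppose that we may observe a few variables of a Gaussian Markov random field (Gaussian MRF) and must predict the rest with small squared error. Mahalanabis and Štefankovič (2012) proved that the best choice is NP-hard to find on general graphs, even for Gaussian free fields (GFFs). For graphs of tree-width $\kappa$ they gave message passing algorithms which round $\kappa\times\kappa$ matrices. Because of the rounding, these algorithms are only approximate even on trees, and the exponent of $1/\varepsilon$ in their running time is at least quadratic in $\kappa$. We prove that both features are unavoidable, and we determine the leading constant of the exponent for path-width. We begin with the definitions, then list our results and compare them with earlier work.

### 1.1 Notations

For a matrix $M$, $M[V,V']$ is the submatrix with rows $V$ and columns $V'$, and $\preceq$ is the positive semidefinite order. For a set $J$ of indices, $P_J$ is the matrix with ones on $J\times J$ and zeros elsewhere. The Euclidean norm is $\|\cdot\|$. The effective resistance between a vertex $v$ and a set $S$ is $R(v,S)$; it does not increase when $S$ grows.

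### 1.2 Definitions and Problem Statement

For a Gaussian MRF with $n\times n$ precision matrix $\Lambda$, the total error of a set $S$ of observed variables is
$$F(S)=\mathrm{Tr}\big(\Lambda[\bar S,\bar S]^{-1}\big).$$
This is $n\cdot\mathrm{err}(S)$ in the notation of Mahalanabis and Štefankovič. The *budget version* asks for a set attaining $\mathrm{OPT}=\min_{|S|\le b}F(S)$. The *cover version* asks for a smallest set whose error is at most a given threshold.

In a *unit GFF*, $\Lambda$ is the Laplacian of a connected, simple, unweighted graph, and $S$ is non-empty. Then $F(S)=\sum_vR(v,S)\le n^2$. Mahalanabis and Štefankovič require one fixed vertex to be in $S$. Our results hold with or without this convention.

We compute errors by removing variables from a pair of matrices.

**Lemma 1.** *Let $C$ be positive definite and $A$ symmetric, both indexed by a disjoint union $K\cup K'$. Define $T$ by $T[K',K']=I$ and $T[K,K']=-C[K,K]^{-1}C[K,K']$. Then*
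$$\mathrm{Tr}(AC^{-1})=\mathrm{Tr}\big(A[K,K]\,C[K,K]^{-1}\big)+\mathrm{Tr}\big(T^\top AT\,(T^\top CT)^{-1}\big).$$

**Proof of Lemma 1:** Let $\mathbf X$ be a centered Gaussian with precision $C$. Then $\mathbf X_{K'}$ has precision $T^\top CT$. The vector $\mathbf X-T\mathbf X_{K'}$ is independent of $\mathbf X_{K'}$, is supported on $K$, and has covariance $C[K,K]^{-1}$. Now expand $\mathbf E[\mathbf X^\top A\mathbf X]$. ∎

To *eliminate* $K$ is to replace $(C,A)$ by $(T^\top CT,T^\top AT)$, and the first trace on the right is the *cost* of doing so. To *observe* a vertex is to delete its row and column, at no cost. These operations can be grouped and reordered freely. Thus $F(S)$ is the total cost of starting from $(\Lambda,I)$, observing $S$ and eliminating the rest. We call $A[v,v]$ the *mass* of $v$.

**Observation 2.** *Suppose that row $v$ of $C$ has diagonal entry $d$, entries $-1$ on a set $J$, and zeros elsewhere. Suppose that row $v$ of $A$ is zero except for the mass $m$. Then eliminating $v$ subtracts $P_J/d$ from $C$, adds $(m/d^2)P_J$ to $A$, and costs $m/d$.*

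An exponent $\theta$ is *achievable* on a class of unit GFFs if some algorithm finds $S$ with $|S|\le b$ and $F(S)\le(1+\varepsilon)\mathrm{OPT}$ in time $\mathrm{poly}(n)(1/\varepsilon)^\theta$. The polynomial, including its degree, may depend arbitrarily on the class.

**Question 3.** *Can the problem be solved exactly in polynomial time on trees?*

**Question 4.** *Which exponents are achievable on graphs of width $\kappa$?*

We use two hypotheses about formulas with $m$ variables (Impagliazzo and Paturi, 2001). ETH says that for some $c>0$, 3-SAT cannot be solved in time $2^{cm}\mathrm{poly}(m)$. SETH says that for every $\delta>0$ there is an $\ell$ such that $\ell$-SAT cannot be solved in time $2^{(1-\delta)m}\mathrm{poly}(m)$.

### 1.3 Summary of Contributions

- The budget and cover versions are NP-hard for unit GFFs on trees of height 7 (Section 2, Theorem 8).
- Under SETH, every exponent achievable on path-width $\kappa$, and hence every exponent achievable on tree-width $\kappa$, is at least $(1/2-o(1))\kappa^2$. Under ETH it is $\Omega(\kappa^2)$ (Section 3, Theorem 15).
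- Every exponent above $\kappa(\kappa+3)/2$ is achievable on path-width $\kappa$. The algorithm applies to all Gaussian MRFs with polynomial condition number (Section 4, Theorem 19).

So under SETH the optimal exponent for path-width is $(1/2+o(1))\kappa^2$. For tree-width, our lower bound and the algorithm of Mahalanabis and Štefankovič give $\Theta(\kappa^2)$; we do not determine the constant there.

### 1.4 Related Work

The closest work is Mahalanabis and Štefankovič (2012). Their Theorem 5 proves NP-hardness by a reduction from independent set, which is easy at bounded tree-width. Their Theorem 29 gives time $(n/\varepsilon)^{O(\kappa^3)}$ for unit GFFs. Their Theorem 43 gives $(n/\varepsilon)^{O(\kappa^2)}$ for fixed $\kappa$, since a unit GFF has condition number at most $n^3$. Their tables are indexed by two matrices rounded to precision $\varepsilon$, which already accounts for an exponent of about $\kappa^2$.

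The same objective appears as leader selection in noisy consensus networks. Patterson, McGlohon and Dyagilev (2016) solve it in polynomial time on weighted paths and cycles. Patterson, Yi and Zhang (2017) solve it for two leaders in perfect $M$-ary trees. Li et al. (2019) study it as current flow group closeness and prove NP-hardness on general graphs. Fornace and Lindsey (2024) study greedy selection for it as a Nyström approximation problem. We know of no earlier hardness result for this objective on trees. Krause and Guestrin (2009) prove hardness of observation selection on polytrees, but for discrete models.

Several of our tools come from elsewhere. Encoding long numbers as sums of fractions with small prime denominators is the device of Wojtczak (2018). As in his work, hardness without large numbers is compatible with an approximation scheme because the objective is not integral. Enforcing linear equations by squared penalties is standard; Del Pia and Khajavirad (2026) reduce Subset Sum to quadratic programs of tree-width two. Our lower bound follows the programs of Marx (2007) for approximation schemes and of Lokshtanov, Marx and Saurabh (2011) for width parameters. Our algorithm uses the adjoint variables of optimal control. Its analysis uses the parametrization of monotone sets of Minty (1962), much as McCann, Pass and Warren (2012) do for optimal transport.

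## 2 Gaussian Free Fields on Trees

Both lower bounds rest on one construction. It makes an unweighted graph minimize a prescribed function of Boolean variables, up to an exponentially small error.

**Definition 5.** A *layout* consists of a set $H$ of *hubs*, Boolean variables $x_1,\dots,x_N$, and a list of *terms*. Each term $\tau$ belongs to a variable $x_i$. It has a literal $y_\tau\in\{x_i,1-x_i\}$ and a set $J_\tau$ of one or two hubs. We require the graph joining each variable to the hubs of its terms to be connected. A hub is *open at $i$* if it lies in a term of some $x_j$ with $j\le i$ and in a term of some $x_j$ with $j\ge i$. The *width* is the largest number of hubs open at any $i$.

Let $s$ be an integer which is at least the total number of hubs, variables and terms, and at least a large absolute constant. Put
$$W=9s^7,\qquad \eta=\frac1{12W^2},\qquad \mu=\frac W3+3 .$$
Write $P_\tau=P_{J_\tau}$, let $\mathrm{diag}(P_\tau)$ be its diagonal part, and define the $H\times H$ matrices
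$$C_0=WI+2\sum_\tau\mathrm{diag}(P_\tau)-\frac2W\sum_\tau P_\tau,\qquad A_0=I+\frac5W\sum_\tau P_\tau .$$
Give each term five real parameters satisfying
$$1\le c_\tau\le2,\qquad |a_\tau/c_\tau-\mu|\le1,\qquad |c'_\tau|,|a'_\tau|\le W,\qquad |e_\tau|\le1. \tag{1}$$
They define
$$C(x)=C_0+\eta\sum_\tau(c_\tau y_\tau+c'_\tau)P_\tau,\qquad A(x)=A_0-\eta\sum_\tau(a_\tau y_\tau+a'_\tau)P_\tau,$$
$$\Theta(x)=\mathrm{Tr}\big(A(x)C(x)^{-1}\big)+\eta\sum_\tau e_\tau y_\tau .$$

**Note 1.** The real numbers in our reductions are given by explicit formulas involving rational operations and square roots. They can be computed to polynomially many bits in polynomial time, and only such approximations are needed.

**Lemma 6.** *Given a layout of width $w$ and parameters satisfying (1), one can construct in time $s^{O(1)}$ a unit GFF of path-width at most $w+4$, a budget $b$, and a number $f_0$ such that*
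$$\big|\mathrm{OPT}-f_0-\min_x\Theta(x)\big|\le2^{-s}. \tag{2}$$
*If there is one hub and each variable has one term, the graph is a tree of height 7.*

The proof is in Section 2.1. We apply the lemma as follows.

**Observation 7.** *Suppose that (2) holds, that $\gamma\ge2^{-s}$, and that $\min\Theta$ is either at most $\gamma$ or at least $5\gamma$. Then a $(1+\gamma/n^2)$-approximate solution $S$ tells the two cases apart.*

Indeed, $\mathrm{OPT}\le n^2$, so $F(S)-f_0$ is at most $3\gamma$ in the first case and at least $4\gamma$ in the second.

**Theorem 8.** *The budget and cover versions are NP-hard for unit GFFs on trees of height 7. Under SETH, no exponent below $1/2$ is achievable on these trees.*

**Proof of Theorem 8:** Take a Subset Sum instance with positive integers $z_1,\dots,z_m\le t$ and target $t$. Let $U=(m+1)t$. Replace each $z_j$ by the two numbers $U+z_j$ and $U$, and replace the target by $t'=mU+t$. A solution of the old instance gives a solution of the new one, and reducing modulo $U$ gives the converse. We now have $N=2m$ numbers $w_i\in[U,2U]$.

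Use one hub, and one term with literal $x_i$ for each $i$. Take $s=O(N+\log U)$ with $s\ge4\log_2U$. The matrices $C_0,A_0$ are scalars, and $\lambda=(A_0+\mu C_0)/C_0^2$ lies in $[1/4,1/2]$. The parameters
$$c_i=\frac{w_i}U,\qquad c_i'=-\frac{t'}{NU},\qquad a_i=\mu c_i,\qquad a_i'=\mu c_i',\qquad e_i=\lambda c_i$$
satisfy (1). With $\Delta=(\eta/U)\big(\sum_iw_ix_i-t'\big)$ we get
$$\Theta(x)=\frac{A_0-\mu\Delta}{C_0+\Delta}+\lambda\Delta+\frac{\lambda\eta t'}U=\frac{\lambda\Delta^2}{C_0+\Delta}+\Big(\lambda C_0-\mu+\frac{\lambda\eta t'}U\Big).$$
Move the constant in parentheses into $f_0$. What remains is zero if $x$ solves the instance, and is at least $5\gamma$ otherwise, where $\gamma=\eta^2/(40U^2W)\ge2^{-s}$.

By Observation 7 the budget version is NP-hard. For the cover version, take a rational threshold strictly between $f_0+3\gamma$ and $f_0+4\gamma$, and compare the size of the smallest cover with $b$.

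Finally, $n^2/\gamma=t^2\,\mathrm{poly}(m,\log t)$. So an achievable exponent $\theta$ solves Subset Sum in time $t^{2\theta}\mathrm{poly}(m,\log t)$. Abboud et al. (2019) prove that under SETH there is no $t^{1-\delta}2^{o(m)}$ time algorithm for any $\delta>0$. ∎

### 2.1 Realizing a Layout by an Unweighted Graph

To *give a vertex a leaf* or *a pin* is to attach a new neighbor of that name. Pins will receive so many leaves that they must be observed. The graph has the following parts.

- Each hub is a vertex with $W$ pins.
- Each variable has a path of *heavy* vertices, consisting of two ends and one consecutive pair of inner vertices for each of its terms. An inner vertex has $W-1$ leaves. An end has $10W/9-1$ leaves and two pins.
- For an assignment $x$, let $S_x$ consist of all pins, the odd-numbered vertices on the paths with $x_i=1$, and the even-numbered vertices on the other paths. In the pair of $\tau$, let $u_\tau$ be the vertex which is in $S_x$ exactly when $y_\tau=1$, and let $u'_\tau$ be the other.
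- Each term has three *ports*. The port $p_\tau$ is adjacent to $u_\tau$ and to $J_\tau$. The port $p'_\tau$ is adjacent to $u'_\tau$. The port $p''_\tau$ is adjacent to $J_\tau$.
- Each port has a *load*, which consists of pins, leaves and *taps*. A tap of order $q\ge2$ is a new neighbor of the port which has $q-1$ pins and possibly some leaves.

Let $n_0$ be the number of vertices so far. Finally give each pin $3(n_0+1)^2$ leaves. Let $2h$ be the number of heavy vertices, so $h\le s$. The budget $b$ is $h$ plus the number of pins. If one vertex is required to be observed, let it be a pin.

The loads take the place of real weights.

**Lemma 9.** *For all $g,m\in[W/2,5W]$ one can construct in time $s^{O(1)}$ a load with the following properties. After its pins are observed and its leaves and taps are eliminated, it contributes $\tilde g$ to the port's diagonal entry of $C$ and the port has mass $\tilde m$, where $|\tilde g-g|,|\tilde m-m|\le2^{-2s}$. The port has at least $W/3$ pins and at most $5W$ leaves. The taps and their leaves number at most $4s^5$.*

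**Proof of Lemma 9:** Let $q$ range over the first $2s$ primes. They are all at most $s^2$, and their product $\Pi$ is at least $2^{2s}$. Choose a multiple $\tilde g$ of $1/\Pi$ and a multiple $\tilde m$ of $1/\Pi^2$ with the required accuracy. By the Chinese remainder theorem there are $k_q\in\{1,\dots,q\}$, and then $l_q\in\{0,\dots,q^2-1\}$, such that
$$k_0=\tilde g-\sum_qk_q\Big(1-\frac1q\Big)\qquad\text{and}\qquad l_0=\tilde m-1-\sum_q\frac{k_q+l_q}{q^2}$$
are integers. Here $k_0\ge W/3$ and $0\le l_0\le5W$.

Give the port $k_0$ pins, $l_0$ leaves, and $k_q$ taps of each order $q$. Give one tap of order $q$ exactly $l_q$ leaves. By Observation 2, an eliminated leaf adds 1 to the mass of its neighbor and makes no net contribution to its diagonal entry. A tap of order $q$ contributes $1-1/q$ to the port's diagonal entry and passes on a $1/q^2$ fraction of its mass. An observed pin contributes 1 to the diagonal entry. The totals are $\tilde g$ and $\tilde m$. ∎

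**Lemma 10.** *If all loads come from Lemma 9, every optimal set has the form $S_x$.*

**Proof of Lemma 10:** Let $n_1$ be the number of leaves. For every other vertex $v$, let $m_v$ be one plus its number of leaves. An unobserved leaf of $v$ has resistance $1+R(v,S)$ to $S$, so
$$F(S_x)=n_1+\sum_vm_vR(v,S_x).$$
Every vertex is within distance 1 of $S_x$, and so $F(S_x)\le n_1+n_0$. More precisely, a port $p$ has $R(p,S_x)\le3/W$. An unobserved end has resistance $1/3$, and an unobserved inner vertex with port $p$ has resistance $1/3+R(p,S_x)/9$. Exactly $h$ heavy vertices are unobserved, and $N$ of them are ends. Hence
$$F(S_x)\le n_1+W\Big(\frac h3+\frac N{27}\Big)+O(s^6). \tag{3}$$

Let $S$ be optimal. A pin $v\notin S$ has only one neighbor which is not a leaf, so $R(v,S)\ge1/(b+1)$. Since $b\le n_0$, this would give
$$F(S)\ge n_1-b+\frac{3(n_0+1)^2-b}{b+1}>n_1+n_0 .$$
So $S$ contains all pins and at most $h$ other vertices. Each heavy vertex is within distance 2 of a pin, and therefore
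$$F(S)\ge n_1+\sum_{u\text{ heavy}}m_uR(u,S)-O(s^2). \tag{4}$$

Let $B$ be the set of heavy vertices $u$ such that neither $u$ nor a leaf of $u$ is in $S$. Then $|B|\ge h$. Let $M$ be the adjacency matrix of the subgraph induced by $B$. By also observing all ports and all heavy vertices outside $B$, we get for $u\in B$ that
$$R(u,S)\ge(3I-M)^{-1}[u,u]=\sum_{j\ge0}\frac{M^j[u,u]}{3^{j+1}}\ge\frac13+\frac{\deg_B(u)}{27}.$$
Let $B$ contain $z$ ends. Among the $2h-N$ edges of the paths, let $z_2$ have both endpoints in $B$ and let $z_0$ have none. Counting incidences between $B$ and these edges gives $2|B|-z=2h-N+z_2-z_0$, so $z+z_2\ge N+z_0$. Consequently
$$\sum_{u\in B}m_uR(u,S)\ge W\Big(\frac{|B|}3+\frac{z+2z_2}{27}\Big)\ge W\Big(\frac h3+\frac{N+z_0+z_2}{27}\Big).$$

Since $W=9s^7$, (3) and (4) force $z_0=z_2=0$. So $B$ alternates on every path, and $S$ spends exactly one vertex on each of the $h$ heavy vertices $u\notin B$. If that vertex were a leaf of $u$, then $R(u,S)\ge1/4$. This would add $W/4$ to (4) and contradict (3). ∎

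**Proof of Lemma 6:** We choose the loads of a term $\tau$, dropping the subscript. Define $D>0$ by
$$\frac1D-\frac1{D+1/3}=\frac1{D(3D+1)}=\eta c .$$
Then $1.4W\le D\le2W$. Put
$$\rho_0=\frac{m+W/9}D,\qquad\rho_1=\frac m{D+1/3},$$
where $m$ is chosen so that $\rho_0+\rho_1=a/c-W/3$. By (1) this sum lies in $[2,4]$, so $1.3W\le m\le4W$. These choices give
$$\frac{\rho_0}D-\frac{\rho_1}{D+1/3}=\frac{W/3+\rho_0+\rho_1}{D(3D+1)}=\eta a. \tag{5}$$
Define $D''$ and $m''$ by
$$\frac1{D''}=\frac2W-\frac1D-\eta c',\qquad\frac{m''}{(D'')^2}=\frac5W-\frac{\rho_0}D-\eta a' .$$
Then $0.6W\le D''\le0.9W$ and $W/2\le m''\le5W$. Apply Lemma 9 to $p,p',p''$ with the respective targets
$$\big(D-|J|-\tfrac23,\ m\big),\qquad\big(D-\tfrac23,\ m+e/c\big),\qquad\big(D''-|J|,\ m''\big).$$

Observe $S_x$ and eliminate all leaves and taps. The cost does not depend on $x$. In the remaining pair, which has order $O(s)$, the second matrix is diagonal with entries $O(W)$. The first is $\succeq I$ by diagonal dominance. So replacing each $\tilde g,\tilde m$ by its target changes the remaining cost by $O(sW2^{-2s})$. We make this replacement.

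Next eliminate the unobserved heavy vertices. They are pairwise non-adjacent and have diagonal entry 3, and the cost again does not depend on $x$. Now $p$ has diagonal entry $D+y/3$ and mass $m+(1-y)W/9$. The port $p'$ has diagonal entry $D+(1-y)/3$ and mass $m+e/c+yW/9$.

Finally eliminate $p,p',p''$. By Observation 2 and (5), this subtracts from the first matrix
$$\Big(\frac1{D+y/3}+\frac1{D''}\Big)P_J=\Big(\frac2W-\eta(cy+c')\Big)P_J$$
and adds to the second
$$\Big(\frac{\rho_y}{D+y/3}+\frac{m''}{(D'')^2}\Big)P_J=\Big(\frac5W-\eta(ay+a')\Big)P_J .$$
The cost is
$$\rho_y+\rho_{1-y}+\frac{e/c}{D+(1-y)/3}+\frac{m''}{D''}=\text{constant}+\eta ey .$$
The pair left on the hubs is exactly $(C(x),A(x))$. Hence $F(S_x)-\Theta(x)$ is constant up to $O(sW2^{-2s})$. Let $f_0$ be its value at $x=0$. Then (2) follows from Lemma 10.

Deleting the hubs leaves a forest in which each tree belongs to one variable. Each tree is a path with trees of height at most 4 rooted on it, so it has path-width at most 4. Concatenate the decompositions in the order of the variables, and add the hubs open at $i$ to the bags of $x_i$. This gives width at most $w+4$.

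With one hub and one term per variable the graph is a tree. A longest path from the hub visits $p,u,u',p'$, a tap, a pin and a leaf, so the height is 7. ∎

## 3 Gaussian Free Fields on Bounded Tree-width Graphs

A set of $k$ hubs carries two symmetric matrices, that is, $k(k+1)$ numbers. We will store almost $\frac12\log_2(1/\varepsilon)$ bits of a truth assignment in each of these numbers. First we put Lemma 6 in a form without rank or sign restrictions. For symmetric matrices $X,Z$ let
$$\Phi(X,Z)=\mathrm{Tr}\big(ZX(I+X)^{-1}\big)=\mathrm{Tr}\,Z-\mathrm{Tr}\big(Z(I+X)^{-1}\big).$$

**Definition 11.** A *program* consists of Boolean variables $x_1,\dots,x_N$, an affine function $E(x)$, and a list of *cells*. Cell $j$ has a non-empty set of variables and two symmetric $k_j\times k_j$ matrices $X_j(x),Z_j(x)$ which are affine in those variables. Zero coefficients are allowed, and one cell contains all the variables. The *value* of the program is
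$$\Theta(x)=E(x)+\sum_j\Phi\big(X_j(x),Z_j(x)\big).$$
Its *size* is $N+\sum_jk_j$. Its *width* is the maximum over $i$ of the sum of $k_j$ over the cells having both a variable of index $\le i$ and a variable of index $\ge i$.

**Lemma 12.** *There is an absolute constant $\beta$ with the following property. Take a program of width $w$, and let $s\ge3\cdot\mathrm{size}^3$ be sufficiently large. Suppose that all coefficients, including constant terms, are at most $s^{-\beta}$ in absolute value. Then one can construct in time $s^{O(1)}$ a unit GFF of path-width at most $w+4$, a budget, and a number $f_0$ such that (2) holds for the value of the program.*

**Proof of Lemma 12:** Give cell $j$ its own $k_j$ hubs. For each variable $x_i$ of the cell and each set $J$ of one or two of its hubs, create two terms with set $J$ and literals $x_i$ and $1-x_i$. This layout has width $w$. It determines $C_0$ and $A_0$, which are block diagonal with one block per cell.

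Let $X(x),Z(x)$ be the block diagonal matrices formed from the cells. Let $C_0=LL^\top$ be the Cholesky factorization, and let $\Gamma=A_0C_0^{-1}$. We will choose the parameters so that
$$C(x)=L(I+X)L^\top,\qquad A(x)=\tfrac12\big(\Gamma C(x)+C(x)\Gamma^\top\big)-LZL^\top. \tag{6}$$
This gives
$$\mathrm{Tr}\big(A(x)C(x)^{-1}\big)=\mathrm{Tr}\,\Gamma-\mathrm{Tr}\,Z+\sum_j\Phi(X_j,Z_j).$$

At $X=Z=0$ the matrices in (6) are $C_0$ and $A_0$. In each block, the matrices $P_J$ with $|J|\in\{1,2\}$ form a basis of the symmetric matrices. So (6) can be written as
$$C(x)=C_0+\eta\sum_{i,J}(u_{iJ}x_i+u'_{iJ})P_J,\qquad A(x)=A_0-\eta\sum_{i,J}(v_{iJ}x_i+v'_{iJ})P_J,$$
where the sums run over the pairs $(i,J)$ for which we created terms. The new coefficients are at most $s^{O(1)-\beta}$ in absolute value, which is at most $1/W$ for large $\beta$. Set $(c,a,c',a')$ to
$$\big(\tfrac32+u_{iJ},\ \tfrac32\mu+v_{iJ},\ u'_{iJ},\ v'_{iJ}\big)\qquad\text{and}\qquad\big(\tfrac32,\ \tfrac32\mu,\ -\tfrac32,\ -\tfrac32\mu\big)$$
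for the terms with literals $x_i$ and $1-x_i$ respectively. These satisfy (1) and yield (6).

For one term with literal $x_i$, let $\eta e_\tau$ be the coefficient of $x_i$ in $E+\mathrm{Tr}\,Z$. Set all other $e_\tau$ to zero. Again $|e_\tau|\le1$ for large $\beta$. The function of the layout now differs from the value of the program by a known constant, and Lemma 6 applies. ∎

### 3.1 Keeping Copies of an Assignment Consistent

Different parts of the program will hold their own copies of a few stored numbers, and one large cell must force these copies to agree. The difficulty is that $\Phi$ is concave in half of its directions, so it cannot serve directly as a penalty. We overcome this by splitting the Legendre transform of $\Phi$ among the copies.

Fix $k$ and let $D=k(k+1)$. Pairs $Y=(X,Z)$ of symmetric $k\times k$ matrices form a $D$-dimensional space with the trace inner product. We have $\nabla\Phi(X,Z)=(Q,P)$, where
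$$Q=(I+X)^{-1}Z(I+X)^{-1},\qquad P=I-(I+X)^{-1}.$$
Define $\Psi(Q,P)=\mathrm{Tr}\big(QP(I-P)^{-1}\big)$. Differentiating gives $\nabla\Psi(Q,P)=(X,Z)$. Also $\Psi=\mathrm{Tr}(QX)$ and $\Phi=\mathrm{Tr}(PZ)$. So for all $g=(Q,P)$ near the origin,
$$\nabla\Phi(\nabla\Psi(g))=g,\qquad\Phi(\nabla\Psi(g))=g\cdot\nabla\Psi(g)-\Psi(g). \tag{7}$$
We use the orthonormal basis $(B,\pm B)/\sqrt2$, where $B$ runs over the standard orthonormal basis of the symmetric matrices. In these coordinates both $\Phi$ and $\Psi$ have the form $\frac12\sum_{e=1}^D\sigma_eg_e^2+O(\|g\|^3)$, with the same signs $\sigma_e=\pm1$.

Fix $r$ with $3\le r\le D$. Let $\mathcal I$ consist of the subsets of $\{1,\dots,D\}$ of size 1 or $r$, and let $M=\binom Dr$. Write the degree $r$ Taylor polynomial of $\Psi$ as $\sum_{I\in\mathcal I}\psi_I$, where $\psi_I$ depends only on the coordinates in $I$, as follows.

- Assign each monomial of degree at least 3 to an $r$-set containing its coordinates.
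- For $|I|=r$, let $\psi_I$ be the sum of its assigned monomials minus $\frac1{4M}\sum_{e\in I}g_e^2$.
- Let $\psi_{\{e\}}$ be the multiple of $g_e^2$ which makes the total correct.

Now let each $I\in\mathcal I$ hold its own vector $g^I\in\mathbb R^I$, and put
$$Y=\sum_I\nabla\psi_I(g^I),\qquad E=\sum_I\big(\psi_I(g^I)-g^I\cdot\nabla\psi_I(g^I)\big). \tag{8}$$
Write $g_e$ for the number held by $\{e\}$. Let $d$ be the vector of all differences $d_{I,e}=g^I_e-g_e$, where $|I|=r$ and $e\in I$.

**Lemma 13.** *Suppose that all entries of all $g^I$ lie in $[0,\alpha]$, where $\alpha$ is sufficiently small. Then*
$$\Phi(Y)+E\ge\frac{\|d\|^2}{10M}-O(\alpha^{r+1}).$$
*If $d=0$, then $|\Phi(Y)+E|=O(\alpha^{r+1})$. The constants depend only on $k$ and $r$.*

**Proof of Lemma 13:** Regard $\Phi(Y)+E$ as a function $G(g,d)$, which is analytic near the origin. At $d=0$ we have
$$Y=\nabla\Psi(g)+O(\alpha^r),\qquad E=\Psi(g)-g\cdot\nabla\Psi(g)+O(\alpha^{r+1}).$$
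By (7) it follows that $\nabla\Phi(Y)=g+O(\alpha^r)$ and $G(g,0)=O(\alpha^{r+1})$. By (8), the gradient of $\Phi(Y)+E$ with respect to $g^I$ is
$$\nabla^2\psi_I(g^I)\,\big(\nabla\Phi(Y)|_I-g^I\big).$$
Hence $\nabla_dG(g,0)=O(\alpha^r)$.

Next we compute the quadratic part of $G$ at the origin. Let $\bar d_e=\frac1{2M}\sum_Id_{I,e}$. The linear part of $Y_e$ is $\sigma_eg_e-\bar d_e$. The quadratic part of $E$ is $\sum_e\big(g_e\bar d_e-\frac12\sigma_eg_e^2\big)+\frac1{4M}\|d\|^2$. So the quadratic part of $G$ is
$$\frac12\sum_e\sigma_e\bar d_e^{\,2}+\frac{\|d\|^2}{4M}\ge\frac{\|d\|^2}{8M},$$
where we used $\bar d_e^{\,2}\le\frac1{4M}\sum_Id_{I,e}^2$, by Cauchy–Schwarz. Therefore the Hessian of $G$ in $d$ has all eigenvalues at least $1/(5M)$ near the origin. Apply Taylor's theorem in $d$ at $(g,0)$, and use $\|d\|=O(\alpha)$. ∎

### 3.2 Reduction from Satisfiability

**Lemma 14.** *Fix integers $\ell\ge3$ and $q\ge1$, and let $r=\max\{\ell,2q+2\}$. Fix $k$ with $D=k(k+1)\ge r$. If the exponent $\theta$ is achievable on path-width $k+8qr+5$, then $\ell$-SAT with $m$ variables can be solved in time $2^{2\theta(1+1/q)m/D}\,\mathrm{poly}(m)$.*

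**Proof of Lemma 14:** Assume that $m$ is large. Let $L$ be the least multiple of $4q$ with $DL\ge m$, and let $\alpha=2^{-L/q}$. Split the variables of the formula into $D$ groups of $L$, padding if necessary. A group with bits $b_1,\dots,b_L$ represents the number $\alpha\sum_j2^{-j}b_j$. Each $I\in\mathcal I$ gets its own copy of the groups in $I$, and this copy defines $g^I$. Assign each clause to an $r$-set containing the groups of its variables.

Expand (8) in the bits. Then $Y$ and $E$ become linear combinations of products of at most $r$ bits, each product taken within one $I$. The polynomials $\psi_I$ have no terms of degree below 2. So the absolute values of the coefficients sum to $O(\alpha)$ in $Y$ and to $O(\alpha^2)$ in $E$.

*Equations.* For each $I$, create a sequence of *stages*: one for each product of at most $r$ of its bits, and one for each clause assigned to it. Every stage has fresh variables for all bits of $I$, and fresh Boolean slack variables $z_j$. We impose the following linear equations.

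- The stage of a product $b_1\cdots b_t$ has a variable $\pi$ and the equation $b_1+\dots+b_t=t\pi+z_1+\dots+z_{t-1}$. It can be satisfied exactly when $\pi=b_1\cdots b_t$.
- The stage of a clause has an equation saying that its literals sum to $1+z_1+\dots+z_{\ell-1}$. It can be satisfied exactly when the clause is true.
- Cut the bits of $I$ into at most $4qr$ blocks of length $L/(4q)$. For each block and each two consecutive stages, one equation says that the two copies of the block are equal as binary integers.

All coefficients of these equations are integers of absolute value at most $2^{L/(4q)}=\alpha^{-1/4}$.

*The program.* Replace each product in $Y$ and $E$ by its variable $\pi$. Take $E$ as the affine function, and take $Y$ as a cell of order $k$ containing all variables. For each equation $\lambda(x)=0$, add a cell of order 1 on its variables with $X=Z=\sqrt\alpha\,\lambda(x)$. This cell contributes $X^2/(1+X)$, which is zero if the equation holds and at least $\alpha/2$ otherwise.

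The program has size $\mathrm{poly}(m)$ and coefficients $O(\alpha^{1/4})$. Order its variables by $I$ and then by stage. A position is spanned only by the large cell, the equation of its own stage, and at most $8qr$ equations to neighboring stages. So the width is at most $k+8qr+1$.

*The gap.* Let $\gamma=\alpha^24^{-L}/(100M)$. Since $r\ge2q+2$, we have $\alpha^{r+1}\le\alpha^34^{-L}=o(\gamma)$.

If the formula is satisfiable, use one satisfying assignment in all copies. All equations can then be satisfied, and Lemma 13 gives $\Theta\le\gamma$.

Suppose that the formula is unsatisfiable, and consider any $x$. If an equation fails, then $\Theta(x)\ge\alpha/2-O(\alpha^2)\ge5\gamma$. Otherwise $Y$ and $E$ are given by (8), and each clause is satisfied by the copy to which it was assigned. The copies cannot all agree, so $\|d\|\ge\alpha2^{-L}$. Lemma 13 then gives $\Theta(x)\ge10\gamma-o(\gamma)\ge5\gamma$.

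Apply Lemma 12 with $s=\mathrm{poly}(m)$ large enough that $2^{-s}\le\gamma$. Its hypothesis holds because $\alpha$ is exponentially small in $m$. By Observation 7, the formula is decided by one approximate solution with
$$1/\varepsilon=n^2/\gamma=2^{2(1+1/q)L}\,\mathrm{poly}(m).$$
Finally, $L\le m/D+4q$. ∎

**Theorem 15.** *Assume SETH. For every $\delta\in(0,1/2)$ and all sufficiently large $\kappa$, the exponent $(1/2-\delta)\kappa^2$ is not achievable on unit GFFs of path-width at most $\kappa$. Assuming only ETH, there is a $c>0$ such that $c\kappa^2$ is not achievable for any sufficiently large $\kappa$. Both statements also hold for tree-width.*

**Proof of Theorem 15:** Take the $\ell\ge 3$ which SETH provides for $\delta$, and let $q=\lceil1/\delta\rceil$. Then $r$ depends only on $\delta$. Apply Lemma 14 with $k=\kappa-8qr-5$ and $\theta=(1/2-\delta)\kappa^2$. For large $\kappa$,
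$$\frac{2\theta(1+1/q)}D\le(1-2\delta)(1+\delta)\frac{\kappa^2}{k^2}\le1-\delta,$$
which contradicts the choice of $\ell$.

For ETH take $\ell=3$, $q=1$ and $k=\kappa-37$. For large $\kappa$, the exponent $c\kappa^2$ would solve 3-SAT in time $2^{5cm}\mathrm{poly}(m)$, which is impossible for small $c$. The last claim holds because tree-width is at most path-width. ∎

## 4 Approximate Message Passing on Bounded Path-width Graphs

We now show that the constant $1/2$ cannot be raised for path-width. If the gradient of the future cost is known, a message can be rounded to precision about $\sqrt\varepsilon$, because the first order error can be corrected. Guessing the gradient doubles the number of coordinates. However, nearly optimal solutions use few of the possible guesses, and these can be found by successive refinement.

Fix $\kappa\ge1$. Let $\Lambda$ be positive definite with condition number $\chi$, and assume $n>\max\{b,\kappa\}$. Scale $\Lambda$ to have trace 1, and put $\lambda=1/\mathrm{Tr}(\Lambda^{-1})$. Then $\lambda I\preceq\Lambda\preceq I$, $\lambda\ge1/(n^2\chi)$ and $\mathrm{OPT}\ge1$. In this section $O^*(\cdot)$ hides a fixed polynomial in $n$ and $1/\lambda$, which may depend on $\kappa$.

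Compute a path decomposition whose bags have size $\kappa+1$ and in which consecutive bags share $\kappa$ vertices (see Bodlaender, 1996). Number the vertices in the order in which they leave the bags. Let $B_t$ be the $t$-th bag without vertex $t$. After the last bag let $B_t=\{t+1,\dots,n\}$, and put $B_0=B_1$. Then $B_t$ contains every later neighbor of $\{1,\dots,t\}$, and
$$|B_t|\le\kappa,\qquad B_{t-1}\setminus\{t\}\subseteq B_t,\qquad|B_t\setminus B_{t-1}|\le1.$$

Given $S$, start from $(\Lambda,I)$. In step $t$, observe vertex $t$ if $t\in S$ and eliminate it otherwise. After step $t$, the current pair is the restriction of $(\Lambda,I)$ to the remaining vertices, plus a pair $y_t(S)$ of symmetric matrices supported on $B_t\times B_t$. We call $y_t(S)$ the *message*. We view it as the vector of its entries on or above the diagonals, so it has at most $\kappa(\kappa+1)$ coordinates.

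Step $t$ can be applied to any message $y$ for which its pivot is positive. It produces a message $f_t(y)$ at a cost $w_t(y)$, and both functions depend on the decision about $t$. Let $F_t^S(y)$ be the cost of steps $t+1,\dots,n$, started from $y$ with the decisions of $S$. Put $p_t(S)=\nabla F_t^S(y_t(S))$. Writing $f_t'$ for the Jacobian, the chain rule gives
$$y_t=f_t(y_{t-1}),\qquad p_{t-1}=\nabla w_t(y_{t-1})+f_t'(y_{t-1})^\top p_t. \tag{9}$$
Let $\mathcal K_t$ be the set of points within distance $\lambda/4$ of the convex hull of all the $y_t(S)$.

**Observation 16.** *Fix $u\ge t$ and the decisions in steps $t+1,\dots,u$. On $\mathcal K_t$, the message produced by these steps and their total cost are $O^*(1)$, and so are their first and second derivatives.*

To see this, note that at $y_t(S)$ the first matrix of the current pair is a Schur complement of a principal submatrix of $\Lambda$, so it is $\succeq\lambda I$. It is therefore $\succeq(\lambda/2)I$ throughout $\mathcal K_t$. Also $\|y_t(S)\|=O^*(1)$ by Lemma 1. Any run of steps amounts to one deletion and one block elimination. Its formulas in Lemma 1 are polynomials of bounded degree in the pair and in the inverse of one principal submatrix, and the bounds follow.

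**Lemma 17.** *Fix $t$, $j$ and $0<h\le1$. Consider the sets $S$ with $|S|\le b$, $|S\cap\{1,\dots,t\}|=j$ and $F(S)\le\mathrm{OPT}+O^*(h^2)$. Their points $(y_t(S),p_t(S))$ can be covered by $O^*(h^{-\kappa(\kappa+1)})$ balls of radius $O^*(h)$.*

**Proof of Lemma 17:** Take two such sets $S,S'$, with points $(y,p)$ and $(y',p')$. Let $u=y-y'$ and $v=p-p'$. Let $1\le\xi=O^*(1)$ bound the Hessians of all $F_t^S$ on $\mathcal K_t$. Exchanging the decisions after step $t$ gives two sets within the budget, so
$$\begin{aligned}2\,\mathrm{OPT}&\le F(S)+F(S')+\big(F_t^S(y')-F_t^S(y)\big)+\big(F_t^{S'}(y)-F_t^{S'}(y')\big)\\&\le2\,\mathrm{OPT}+O^*(h^2)-u\cdot v+\xi\|u\|^2 .\end{aligned}$$
It follows that
$$\|3\xi u-v\|^2\ge3\xi^2\|u\|^2+\|v\|^2-O^*(h^2).$$
Hence if $3\xi y-p$ and $3\xi y'-p'$ lie in one cube of side $h$, the two points are $O^*(h)$ apart. The vectors $3\xi y-p$ have norm $O^*(1)$, so they meet only $O^*(h^{-\kappa(\kappa+1)})$ cubes of a grid of side $h$. ∎

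We define a layered directed graph $\mathcal G_h$, using a parameter $\rho=O^*(1)$. Its nodes are tuples $(t,j,y,p)$, where $0\le j\le b$ and $y,p$ are vectors of norm at most $\rho$ with coordinates in $h\mathbb Z$. In layer $0$ we require $j=0$ and $y=0$. For each decision about vertex $t$, there is an arc from $(t-1,j,y,p)$ to $(t,j',y',p')$ if the following hold:

- $j'=j+1$ if $t$ is observed, and $j'=j$ otherwise;
- $f_t(y)$ is defined, and
$$\|y'-f_t(y)\|\le\rho h,\qquad\|p-\nabla w_t(y)-f_t'(y)^\top p'\|\le\rho h. \tag{10}$$

The length of this arc is $w_t(y)+p'\cdot(f_t(y)-y')$. A *full path* goes from layer $0$ to layer $n$. By (9) and Observation 16 we can fix $\rho$ so that, for all $h$ below some inverse polynomial, rounding down the coordinates of $(y_t(S),p_t(S))$ gives a full path for every $S$ with $|S|\le b$.

**Lemma 18.** *There are $\zeta=O^*(1)$ and $h_0$ with $1/h_0=O^*(1)$ such that the following holds for $h\le h_0$. Take a full path with vectors $(\hat y_t,\hat p_t)$, and let $S$ be the set of vertices it observes. Then $(\hat y_t,\hat p_t)$ is within $O^*(h)$ of $(y_t(S),p_t(S))$ for every $t$, and the length of the path is within $\zeta h^2$ of $F(S)$.*

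**Proof of Lemma 18:** Write $y_t=y_t(S)$ and $p_t=p_t(S)$. Let $f_{t,u}$ be the composition of steps $t+1,\dots,u$, and let $\xi=O^*(1)$ bound the Lipschitz constants of all these maps on the sets $\mathcal K_t$. We show by induction on $u$ that $\|\hat y_u-y_u\|\le n\xi\rho h$. For small $h_0$, the induction hypothesis and (10) place both $f_t(\hat y_{t-1})$ and $\hat y_t$ in $\mathcal K_t$ for all $t\le u$. Then
$$\hat y_u-y_u=\sum_{t=1}^u\big(f_{t,u}(\hat y_t)-f_{t,u}(f_t(\hat y_{t-1}))\big),$$
and each summand has norm at most $\xi\rho h$.

Comparing (9) with (10), and using $\|\hat p_t\|\le\rho$, we now get
$$\hat p_{t-1}-p_{t-1}=f_t'(y_{t-1})^\top(\hat p_t-p_t)+O^*(h).$$
Here $\hat p_n=p_n$, because $B_n$ is empty. A product of consecutive Jacobians along $y_0,y_1,\dots$ is the Jacobian of some $f_{t,u}$, so it is $O^*(1)$. Unrolling the recurrence gives $\hat p_t-p_t=O^*(h)$.

Thus $\nabla F_t^S=\hat p_t+O^*(h)$ on the segment from $\hat y_t$ to $f_t(\hat y_{t-1})$, and this segment has length at most $\rho h$. Hence
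$$F_{t-1}^S(\hat y_{t-1})-F_t^S(\hat y_t)=w_t(\hat y_{t-1})+\hat p_t\cdot\big(f_t(\hat y_{t-1})-\hat y_t\big)+O^*(h^2).$$
Sum over $t$, using $F_0^S(0)=F(S)$ and $F_n^S=0$. ∎

**Theorem 19.** *Fix $\kappa\ge1$. There is an algorithm which, given a Gaussian MRF of path-width at most $\kappa$ with a rational precision matrix, a budget $b$, and $0<\varepsilon<1/2$, outputs a set $S$ with $|S|\le b$ and $F(S)\le(1+\varepsilon)\mathrm{OPT}$. Its running time is*
$$(1/\varepsilon)^{\kappa(\kappa+3)/2}$$
*times a polynomial in the input length, the condition number and $\log(1/\varepsilon)$. In particular, every exponent above $\kappa(\kappa+3)/2$ is achievable on unit GFFs of path-width at most $\kappa$.*

**Proof of Theorem 19:** The algorithm runs in rounds with $h=h_0,h_0/2,h_0/4,\dots$. The first round uses all $O^*(1)$ nodes of $\mathcal G_{h_0}$. Each round works in the subgraph induced by its nodes, as follows.

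1. By a forward and a backward pass, compute the length of a shortest full path through each node. Let $\ell^*$ be the minimum.
2. If $2\zeta h^2\le\varepsilon$, output the set observed by a shortest full path.
3. Otherwise keep the nodes whose value is at most $\ell^*+2\zeta h^2$. The next round uses the nodes of $\mathcal G_{h/2}$ which round down to a kept node.

Fix an optimal set $S^*$. We claim that its rounded path is present in every round. This holds in the first round. When the path is present, Lemma 18 shows that its length is at most $\mathrm{OPT}+\zeta h^2$, while $\ell^*\ge\mathrm{OPT}-\zeta h^2$. So all its nodes are kept, and the rounded path for $h/2$ is present in the next round. It follows that the output has error at most
$$\ell^*+\zeta h^2\le\mathrm{OPT}+2\zeta h^2\le(1+\varepsilon)\mathrm{OPT}.$$

By Lemma 18, every kept node is within $O^*(h)$ of the point of a set $S$ with $F(S)\le\mathrm{OPT}+4\zeta h^2$. By Lemma 17, each round therefore has $O^*(h^{-\kappa(\kappa+1)})$ nodes.

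It remains to list the arcs leaving a node $(t-1,j,y,p)$. The first condition in (10) leaves $O^*(1)$ choices for $y'$. A coordinate of $y$ outside row and column $t$ is simply added to the same coordinate of $f_t(y)$, and affects neither the other coordinates nor the cost. So the second condition fixes the corresponding coordinate of $p'$ up to $\rho h$. Since $|B_t\setminus B_{t-1}|\le1$, at most $2\kappa$ coordinates of $p'$ remain. This gives $O^*(h^{-2\kappa})$ candidate arcs per node.

A round thus examines $O^*(h^{-\kappa(\kappa+3)})$ arcs, and the last round has $1/h=O^*(\varepsilon^{-1/2})$. All numbers are rationals whose length is polynomial in the input length and $\log(1/\varepsilon)$. This proves the time bound.

For a unit GFF, delete the row and column of the vertex which must be observed, and reduce the budget by one. If no vertex is prescribed, try all $n$. The remaining matrix has eigenvalues between $1/n^2$ and $n$, so its condition number is at most $n^3$. ∎
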